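# Strong convergence of a viscosity scheme for proximal split feasibility problems without convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shehu, Cai and Iyiola obtained strong convergence of a viscosity scheme for proximal split feasibility problems with two convex functions $f$ and $g$. We treat consistent problems with arbitrary proper lower-semicontinuous functions. Our averaged primal-dual scheme takes one global, possibly inexact, proximal step per function in each iteration, with proximal parameters tending to infinity. It converges strongly from every starting point to the solution of an explicit relaxation. The limit need not be feasible, but if it is, then it is the viscosity solution.

The limit is feasible whenever the functions are weakly lower-semicontinuous with convex sets of minimizers, in particular when they are quasiconvex. We also obtain feasibility in two settings with nonconvex sets of minimizers. The first consists of prox-regular sets with a local error bound, when the contraction nearly fixes the solution in question. The second consists of compact pointwise constraints in $L^2$, with a finite-rank operator, quasiconvex $g$ and a generic constant anchor. Conversely, after nonseparably many idle directions are added, a deterministic proximal method that never selects a wrong solution can succeed only when our relaxation is exact. No prior bound on the operator norm is needed if $g$ is quasiconvex or the first space is separable.

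**MSC:** 49J53; 65K10; 90C26

**Keywords:** proximal split feasibility problems; viscosity approximation; nonconvex functions; proximal hull; strong convergence

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $r:H_1\to H_1$ is a contraction with constant $\alpha\in[0,1)$. We write $\delta_S$, $d_S$ and $\overline{\mathrm{co}}\,S$ for the indicator function, distance function and closed convex hull of a set $S$. Given proper lower-semicontinuous (l.s.c.) functions $f$ on $H_1$ and $g$ on $H_2$, the *proximal split feasibility problem* asks for a point of

$$\Gamma:=C\cap A^{-1}(Q),\qquad C:=\operatorname{argmin}f,\quad Q:=\operatorname{argmin}g. \tag{1.1}$$

For indicator functions of closed convex sets, this is the split feasibility problem of Censor and Elfving [1], usually solved by Byrne's CQ algorithm [2]. López *et al.* [3] freed the step size of that algorithm from $\|A\|$. Moudafi and Thakur [4] carried their rule over to (1.1) and obtained weak convergence. Shehu, Cai and Iyiola [5] then added a viscosity term, as follows.

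**Viscosity split proximal algorithm** Put $h(x)=\frac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2$, $l(x)=\frac12\|(I-\operatorname{prox}_{\lambda\mu_nf})x\|^2$ and $G(x)=A^*(I-\operatorname{prox}_{\lambda g})Ax$, and iterate

$$x_{n+1}=\alpha_nr(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda\mu_nf}\bigl(x_n-\mu_nG(x_n)\bigr),\qquad \mu_n=\rho_n\frac{h(x_n)+l(x_n)}{\|G(x_n)\|^2+2l(x_n)}. \tag{1.2}$$

**Theorem 1.1** ([5], Theorem 3.1) *Let $f$ and $g$ be convex and $\Gamma\ne\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\epsilon\le\rho_n\le\frac{4h(x_n)}{h(x_n)+l(x_n)}-\epsilon$ for some $\epsilon>0$. Then (1.2) converges strongly to the unique solution of*

$$x^*\in\Gamma,\qquad\langle(I-r)x^*,x-x^*\rangle\ge0\quad\forall x\in\Gamma. \tag{1.3}$$

Other strongly convergent schemes for convex data appear in [6, 7]. For nonconvex sets in finite dimensions, convergence to stationary points is proved in [8, 9], and local convergence to solutions under regularity assumptions in [8, 10]. Semidefinite relaxations are available when the sets are given by explicit polynomials [11]. These results do not address the selection (1.3).

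Theorem 4.4 of [5] does address it. It asserts strong convergence to a minimizer of $f$ whose image is a critical point of a prox-regular function $g$, when $\lambda$ is replaced by a summable sequence $\{\lambda_n\}$. That assertion fails as stated.

**Example 1.2** Take $H_1=H_2=\mathbb R$, $A=I$, $f=0$, $g(y)=y^2/2$, $\rho_n=2$, $r\equiv u>0$ and $x_1>0$. The only solution is $0$. Here $\mu_n=1$, and the iteration is
$$x_{n+1}=\alpha_nu+(1-\alpha_n)x_n/(1+\lambda_n).$$
Hence $|x_{n+1}-u|\le(1-\alpha_n)|x_n-u|+\lambda_n\max\{x_1,u\}$. Since $\sum\alpha_n=\infty$ and $\sum\lambda_n<\infty$, we get $x_n\to u\ne0$, however small $x_1$ and $u$ are.

This leaves the following question.

**Question** How much of Theorem 1.1 survives without convexity, and for which nonconvex problems can proximal steps find the viscosity solution?

When $\Gamma$ is not convex, we fix $\kappa\in[0,1-\alpha]$ and define a *viscosity solution* by

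$$x^*\in\Gamma,\qquad\langle(I-r)x^*,x-x^*\rangle+\frac\kappa2\|x-x^*\|^2\ge0\quad\forall x\in\Gamma. \tag{1.4}$$

Since $\kappa\le1$, such an $x^*$ is a nearest point of $\Gamma$ to $r(x^*)$. It is unique if $\kappa<1-\alpha$. For convex $\Gamma$, replacing $x$ by $x^*+t(x-x^*)$ and letting $t\downarrow0$ shows that (1.4) is equivalent to (1.3).

Theorem 3.1 gives a scheme that converges strongly for every consistent problem (1.1) with proper l.s.c. data. If its limit lies in $\Gamma$, it solves (1.4). Corollary 3.2 extends the conclusion of Theorem 1.1 to weakly l.s.c. functions with convex sets of minimizers. Section 4 treats nonconvex $C$ and $Q$. There, Theorem 4.4 shows in a precise oracle model that the cases with an infeasible limit reflect a limitation of proximal information itself.

The ingredients have earlier sources. Our relaxation is built from the proximal hull [12, Example 1.44]. The closest use of that hull known to us is by Carlsson [13], who substitutes it for a nonconvex function under convex constraints and notes that a relaxed minimizer is a true one when the hull is tight there. Our scheme never computes the hull, allows two nonconvex functions, and needs no multipliers or constraint qualification. Averaged saddle-point subgradient steps go back at least to [14] (see also [15]), and our step normalization is that of [16]. Theorem 4.4 uses a resisting oracle in the manner of [14].

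## 2 Preliminaries

For $\lambda>0$ and $\eta\ge0$, let $\operatorname{prox}^\eta_{\lambda f}(y)$ be the set of points that minimize $\lambda f+\frac12\|\cdot-y\|^2$ up to an error $\eta$. It is nonempty if $C\neq\emptyset$ and $\eta>0$. For $\gamma>0$, put $C_\gamma=\{f\le\min f+\gamma\}$, and define

$$d_f(y):=\sup_{\gamma>0}d_{C_\gamma}(y)\le d_C(y),\qquad e_f(x):=\sup_{y\in H_1}\bigl\{d_f(y)^2-\|x-y\|^2\bigr\}.$$

Define $Q_\gamma$, $d_g$ and $e_g$ in the same way. When $d_f=d_C$, the function $e_f$ is a proximal hull of $\delta_C$.

**Lemma 2.1** *Let $f$ be proper and l.s.c. with $C\ne\emptyset$.*

(i) *The function $e_f+\|\cdot\|^2$ is convex, $e_f\ge0$, and $e_f(x)=0$ if and only if $x\in C$.*

(ii) *If $f$ is weakly l.s.c. or an indicator function, then $d_f=d_C$, and $e_f=+\infty$ outside $\overline{\mathrm{co}}\,C$. In particular, $e_f=\delta_C$ if $f$ is quasiconvex.*

(iii) *For all $y$ and $\lambda>0$, we have $\inf_p\{2\lambda(f(p)-\min f)+\|p-y\|^2\}\le d_f(y)^2$. Hence every $p\in\operatorname{prox}^\eta_{\lambda f}(y)$ satisfies*
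$$2\lambda\bigl(f(p)-\min f\bigr)+\|p-y\|^2\le d_f(y)^2+2\eta. \tag{2.1}$$

*Proof* (i) The function $e_f+\|\cdot\|^2$ is a supremum of affine functions. Taking $y=x$ gives $e_f(x)\ge d_f(x)^2\geq 0$. If $e_f(x)=0$, then $x$ belongs to each closed set $C_\gamma$, so $x\in C$. The converse follows from $d_f\le d_C$.

(ii) For an indicator function, $C_\gamma=C$. If $f$ is weakly l.s.c., choose $p_k\in C_{1/k}$ with $\|p_k-y\|\le d_f(y)+1/k$. A weak cluster point lies in $C$ and is within $d_f(y)$ of $y$. Thus $d_f=d_C$ in both cases.

If $x\notin\overline{\mathrm{co}}\,C$, let $p$ be its projection onto that set, and put $y=p+t(x-p)$ with $t>0$. Then $d_C(y)\ge t\|x-p\|$, so $e_f(x)\ge(2t-1)\|x-p\|^2$. Now let $t\to\infty$. Finally, an l.s.c. quasiconvex function is weakly l.s.c. and has a closed convex set of minimizers.

(iii) Restricting $p$ to $C_\gamma$ bounds the infimum by $2\lambda\gamma+d_f(y)^2$. Let $\gamma\downarrow0$. □

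The next three known results are used only in Section 4.

**Lemma 2.2** ([17], Proposition 1.2 and Theorem 1.3) *Let a closed subset $S$ of a Hilbert space be prox-regular at $\bar x\in S$. There are $\epsilon,R>0$ such that every $x\notin S$ close to $\bar x$ has a nearest point $p\in S$, and $\nu=(x-p)/\|x-p\|$ satisfies*
$$\langle\nu,p'-p\rangle\le\tfrac1{2R}\|p'-p\|^2\quad\text{for all }p'\in S\text{ with }\|p'-\bar x\|<\epsilon.$$

We may arrange that $R\le\epsilon/4$ and $\|p-\bar x\|\le\epsilon/2$. The inequality then holds for all $p'\in S$, which means that $d_S(p+R\nu)=R$.

**Lemma 2.3** (Aumann [18]) *Let $U\subset\mathbb R^k$ be nonempty and compact, and let $B:L^2([0,1];\mathbb R^k)\to\mathbb R^N$ be bounded and linear. Then $\{(Bp,\|p\|^2):p(t)\in U\text{ a.e.}\}$ is compact and convex.*

Indeed, by measurable selection this set is the integral of an integrably bounded, compact-valued measurable multifunction.

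**Lemma 2.4** (Stechkin [19]) *For a nonempty closed subset $S$ of a Hilbert space, the set of points having exactly one nearest point in $S$ contains a dense $G_\delta$ set.*

## 3 Strong convergence for lower-semicontinuous functions

Let $T=\{(s,t):s,t\ge0,\ s+t\le1\}$ and $\Omega=H_1\times H_1\times H_2\times T$, with the product Hilbert norm. The projection $P_\Omega$ changes only the last two scalar coordinates.

**Primal-dual viscosity algorithm** Choose any $\omega_1\in\Omega$. Given $\omega_n=(z_n,v_n,w_n,s_n,t_n)$, set
$$a_n=\kappa s_n+\epsilon_n,\qquad b_n=\tau_nt_n+\epsilon_n,\qquad y_n=v_n/a_n,\qquad y_n'=w_n/b_n.$$
Pick any $p_n\in\operatorname{prox}^{\eta_n}_{\lambda_nf}(y_n)$ and $q_n\in\operatorname{prox}^{\eta_n}_{\lambda_ng}(y_n')$, and form

$$D_n=\begin{pmatrix} r(z_n)-z_n-(v_n-a_nz_n)-A^*(w_n-b_nAz_n)\\ z_n-p_n\\ Az_n-q_n\\ \frac\kappa2(\|p_n\|^2-\|z_n\|^2)\\ \frac{\tau_n}2(\|q_n\|^2-\|Az_n\|^2)\end{pmatrix}.$$

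With $S_n=\mu_1+\dots+\mu_n$, compute

$$\mu_n=\frac{\beta_n}{\max\{1,\|D_n\|\}},\qquad\omega_{n+1}=P_\Omega(\omega_n+\mu_nD_n),\qquad x_n=\frac1{S_n}\sum_{k=1}^n\mu_kz_k. \tag{3.1}$$

We impose the following conditions.

(a) $0\le\kappa\le1-\alpha$ and $\tau_n\to\tau$, where $\tau_n\ge\tau\ge0$ and $\tau\|A\|^2\le\kappa$.

(b) $\kappa>0$ unless $f$ is quasiconvex, and $\tau>0$ unless $g$ is quasiconvex.

(c) $\epsilon_n\in(0,1]$ and $\eta_n\ge0$ tend to $0$, while $\beta_n>0$, $\sum\beta_n^2<\infty$ and $\sum\beta_n\epsilon_n^2=\infty$.

(d) $\lambda_n>0$ and $\lambda_n/(1+\|y_n\|^2+\|y'_n\|^2)\to\infty$.

For instance, (c) and (d) hold for $\beta_n=n^{-2/3}$, $\epsilon_n=n^{-1/6}$, $\eta_n=1/n$ and $\lambda_n=n(1+\|y_n\|^2+\|y_n'\|^2)$.

To describe the limit, put
$$e(x):=\max\{\kappa e_f(x),\ \tau e_g(Ax)\},$$
with the convention $0\cdot\infty=\infty$. By Lemma 2.1 and (b), $e$ is nonnegative and vanishes exactly on $\Gamma$. Moreover, $e+\kappa\|\cdot\|^2$ is convex, because $\kappa\|\cdot\|^2-\tau\|A\cdot\|^2$ is convex by (a). The *relaxed problem* is to find $x^*$ with $e(x^*)<\infty$ and

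$$\langle(I-r)x^*,x-x^*\rangle+\frac\kappa2\|x-x^*\|^2+\frac12\bigl(e(x)-e(x^*)\bigr)\ge0\quad\forall x\in H_1. \tag{3.2}$$

We call the relaxation *exact* if (3.2) has a solution in $\Gamma$.

**Theorem 3.1** *Let $f$ and $g$ be proper and l.s.c., let $\Gamma\ne\emptyset$, and assume (a)–(d). For every starting point, the sequence $\{x_n\}$ generated by (3.1) has the following properties.*

(i) *It is bounded, and each of its weak cluster points solves (3.2). Each weak cluster point that lies in $\Gamma$ solves (1.4).*

(ii) *If $\kappa<1-\alpha$, then (3.2) has exactly one solution $x^*$, and $x_n\to x^*$ strongly.*

(iii) *If $\kappa=1-\alpha$, if (3.2) has exactly one solution $x^*$, and if $x^*\in\Gamma$, then $x_n\to x^*$ strongly.*

*Proof* We proceed in six steps.

*Step 1: quadratic test functions.* For $\xi=(v,w,s,t)\in H_1\times H_2\times T$ and $\gamma>0$, let

$$\Lambda_{\xi,\gamma}(x)=\inf_{p\in C_\gamma,\,q\in Q_\gamma}\Bigl\{\langle v,x-p\rangle+\frac{\kappa s}2\bigl(\|p\|^2-\|x\|^2\bigr)+\langle w,Ax-q\rangle+\frac{\tau t}2\bigl(\|q\|^2-\|Ax\|^2\bigr)\Bigr\}.$$

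The infimum affects only the constant term. Thus $\Lambda_{\xi,\gamma}$ is either identically $-\infty$ or a continuous quadratic function. Let $\mathcal F$ be the family of those that are finite. It contains $0$. For $\Lambda\in\mathcal F$, the function $\Lambda+\frac\kappa2\|\cdot\|^2$ is convex, since $\kappa s+\tau t\|A\|^2\le\kappa$. We claim that

$$\sup_{\Lambda\in\mathcal F}\Lambda(x)\ge\tfrac12e(x)\quad\forall x\in H_1. \tag{3.3}$$

If $\kappa>0$, the choice $\xi=(\kappa y,0,1,0)$ gives $\frac\kappa2(d_{C_\gamma}(y)^2-\|x-y\|^2)$, whose supremum over $y$ and $\gamma$ is $\frac\kappa2e_f(x)$. If $\kappa=0$ and $x\notin C$, then $x$ lies outside some $C_\gamma$, which is closed and convex by (b). Choose $v$ with $\inf_{p\in C_\gamma}\langle v,x-p\rangle>0$. The choices $\xi=(jv,0,0,0)$ with $j\to\infty$ make the supremum infinite. The term $\tau e_g(Ax)$ is handled in the same way, with $\xi=(0,\tau y,0,1)$ or $\xi=(0,jw,0,0)$. This proves (3.3).

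*Step 2: a one-step estimate.* Put $m=1-\alpha-\kappa/2$, so that $m>0$ and $m\ge\kappa/2$. Fix $\hat x$ with $e(\hat x)<\infty$, and fix $\Lambda=\Lambda_{\hat\xi,\gamma}\in\mathcal F$. Write $\hat\omega=(\hat x,\hat\xi)\in\Omega$ and
$$\Psi_{\hat x}(z)=\langle(I-r)\hat x,z-\hat x\rangle+m\|z-\hat x\|^2-\tfrac12e(\hat x).$$
We show that there are numbers $c_n\ge0$ with $c_n\to0$ such that, for all large $n$,

$$\|\omega_{n+1}-\hat\omega\|^2\le\|\omega_n-\hat\omega\|^2-2\mu_n(\Psi_{\hat x}+\Lambda)(z_n)+\mu_nc_n\bigl(1+\|z_n\|^2\bigr)+\beta_n^2. \tag{3.4}$$

Consider the function

$$K_n(x,\xi)=\langle v,x-p_n\rangle+\frac{\kappa s+\epsilon_n}2\bigl(\|p_n\|^2-\|x\|^2\bigr)+\langle w,Ax-q_n\rangle+\frac{\tau_nt+\epsilon_n}2\bigl(\|q_n\|^2-\|Ax\|^2\bigr).$$

It is quadratic in $x$ and affine in $\xi$. We have $D_n=(r(z_n)-z_n-\nabla_xK_n,\ \nabla_\xi K_n)$, with the gradients taken at $(z_n,\xi_n)$. Expanding in each variable gives the identity

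$$\begin{aligned}\langle D_n,\omega_n-\hat\omega\rangle={}&-\langle(I-r)z_n,z_n-\hat x\rangle+\frac{a_n}2\|z_n-\hat x\|^2+\frac{b_n}2\|A(z_n-\hat x)\|^2\\&+K_n(\hat x,\xi_n)-K_n(z_n,\hat\xi).\end{aligned} \tag{3.5}$$

The operator $I-r$ is $(1-\alpha)$-strongly monotone, and $a_n+b_n\|A\|^2\le\kappa+o(1)$. Hence the first line on the right of (3.5) is at most

$$-\langle(I-r)\hat x,z_n-\hat x\rangle-\bigl(m-o(1)\bigr)\|z_n-\hat x\|^2. \tag{3.6}$$

Next, $e_f(\hat x)$ and $e_g(A\hat x)$ are finite. Using (2.1) and $(s_n,t_n)\in T$, we find

$$\begin{aligned}K_n(\hat x,\xi_n)&=\frac{a_n}2\bigl(\|p_n-y_n\|^2-\|\hat x-y_n\|^2\bigr)+\frac{b_n}2\bigl(\|q_n-y'_n\|^2-\|A\hat x-y'_n\|^2\bigr)\\&\le\frac{a_n}2\bigl(e_f(\hat x)+2\eta_n\bigr)+\frac{b_n}2\bigl(e_g(A\hat x)+2\eta_n\bigr)\le\tfrac12e(\hat x)+o(1).\end{aligned} \tag{3.7}$$

For any $\bar x\in\Gamma$, (2.1) also gives $2\lambda_n(f(p_n)-\min f)\le\|\bar x-y_n\|^2+2\eta_n$. By (d), $f(p_n)\to\min f$, and likewise $g(q_n)\to\min g$. Therefore $p_n\in C_\gamma$ and $q_n\in Q_\gamma$ for all large $n$. For these $n$, since $\tau_n\ge\tau$,

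$$K_n(z_n,\hat\xi)\ge\Lambda(z_n)-\frac{\epsilon_n}2\|z_n\|^2-\frac{\epsilon_n+\tau_n-\tau}2\|Az_n\|^2. \tag{3.8}$$

Finally, $P_\Omega$ is nonexpansive and $\mu_n\|D_n\|\le\beta_n$, so
$$\|\omega_{n+1}-\hat\omega\|^2\le\|\omega_n-\hat\omega\|^2+2\mu_n\langle D_n,\omega_n-\hat\omega\rangle+\beta_n^2.$$
Inserting (3.5)–(3.8) proves (3.4).

*Step 3: $S_n\to\infty$, and $\{x_n\}$ is bounded.* Apply (3.4) with $\hat x\in\Gamma$ and $\hat\xi=0$, so that $\Lambda=0$. Since $m>0$, there is a constant $M_1>0$ such that, for large $n$,

$$\|\omega_{n+1}-\hat\omega\|^2\le\|\omega_n-\hat\omega\|^2-m\mu_n\|z_n\|^2+M_1\mu_n+\beta_n^2. \tag{3.9}$$

Suppose that $\sum\mu_n<\infty$. Then $\{\omega_n\}$ is bounded by (3.9), so $\|y_n\|$ and $\|y_n'\|$ are $O(1/\epsilon_n)$. By (2.1), the same holds for $\|p_n\|$ and $\|q_n\|$. Hence $\max\{1,\|D_n\|\}\le M_2\epsilon_n^{-2}$ for some $M_2$, and $\mu_n\ge\beta_n\epsilon_n^2/M_2$. This contradicts (c), so $S_n\to\infty$. Summing (3.9) now yields

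$$\sup_n\frac1{S_n}\sum_{k=1}^n\mu_k\|z_k\|^2<\infty. \tag{3.10}$$

In particular, $\{x_n\}$ is bounded.

*Step 4: averaging.* Return to arbitrary $\hat x$ and $\Lambda$ as in Step 2. From (3.10), $c_n\to0$ and $S_n\to\infty$ we get $S_n^{-1}\sum_{k\le n}\mu_kc_k(1+\|z_k\|^2)\to0$. Sum (3.4) and divide by $S_n$; finitely many initial terms do not affect the limit. The function $\Psi_{\hat x}+\Lambda$ is convex because $m\ge\kappa/2$, so Jensen's inequality gives

$$\limsup_{n\to\infty}\,(\Psi_{\hat x}+\Lambda)(x_n)\le0. \tag{3.11}$$

*Step 5: proof of (i).* Let $x'$ be a weak cluster point. A continuous convex function is weakly l.s.c., so (3.11) gives $(\Psi_{\hat x}+\Lambda)(x')\le0$. Take the supremum over $\Lambda$, use (3.3), and discard the term $m\|x'-\hat x\|^2$. We obtain

$$\tfrac12e(x')\le\tfrac12e(\hat x)+\langle(I-r)\hat x,\hat x-x'\rangle\quad\text{whenever }e(\hat x)<\infty. \tag{3.12}$$

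Choosing $\hat x\in\Gamma$ shows that $e(x')<\infty$. Now let $e(x)<\infty$ and $\hat x=x'+\theta(x-x')$ with $0<\theta<1$. Convexity of $e+\kappa\|\cdot\|^2$ gives
$$e(\hat x)-e(x')\le\theta\bigl(e(x)-e(x')\bigr)+\kappa\theta\|x-x'\|^2.$$
Insert this into (3.12), divide by $\theta$, and let $\theta\downarrow0$. The result is (3.2) for $x'$. If $x'\in\Gamma$, restricting (3.2) to $x\in\Gamma$ gives (1.4).

*Step 6: proof of (ii) and (iii).* Let $\kappa<1-\alpha$. A solution $x^*$ of (3.2) exists by (i). If $x'$ is also a solution, adding the two inequalities gives $(1-\alpha-\kappa)\|x^*-x'\|^2\le0$. Thus $x^*$ is unique, and $x_n\rightharpoonup x^*$ by (i). For $\Lambda\in\mathcal F$, the function
$$\Psi_{x^*}+\Lambda-(1-\alpha-\kappa)\|\cdot-x^*\|^2$$
is still convex and continuous, and its value at $x^*$ is $\Lambda(x^*)-\frac12e(x^*)$. Its weak lower semicontinuity and (3.11) give
$$(1-\alpha-\kappa)\limsup_{n\to\infty}\|x_n-x^*\|^2\le\tfrac12e(x^*)-\Lambda(x^*).$$
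By (3.3), the infimum of the right side over $\Lambda$ is at most $0$. This proves (ii).

Under the assumptions of (iii), we again have $x_n\rightharpoonup x^*$, and now $e(x^*)=0$. Then (3.11) with $\hat x=x^*$ and $\Lambda=0$ gives $m\limsup\|x_n-x^*\|^2\le0$. □

The conclusion of Theorem 1.1 now follows under weaker assumptions on the functions. We use the following condition.

(W) Each of $f$ and $g$ is weakly l.s.c. or is the indicator function of a closed set.

**Corollary 3.2** *Assume (a)–(d) and (W), and suppose that*
$$\overline{\mathrm{co}}\,C\cap A^{-1}(\overline{\mathrm{co}}\,Q)=\Gamma\ne\emptyset.$$
*Then $\{x_n\}$ converges strongly to the unique solution of (1.3). This applies to every consistent problem satisfying (W) with convex $C$ and $Q$, and in particular to l.s.c. quasiconvex $f$ and $g$.*

*Proof* The set $\Gamma$ is closed and convex, and $e=\delta_\Gamma$ by Lemma 2.1. Hence (3.2) is equivalent to (1.4), and so to (1.3). Apply Theorem 3.1(ii) or (iii). □

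**Remark 3.3** If $g$ is quasiconvex, one may take $\tau_n=0$, and nothing about $\|A\|$ is used. If $f$ is also quasiconvex, one may take $\kappa=0$, so $\alpha$ need not be known either. For arbitrary $g$, separable $H_1$ and $A\ne0$, take $\kappa>0$ and
$$\tau_n=\kappa\big/\max_{k\le n}\|Ah_k\|^2,$$
where $\{h_k\}$ is dense in the unit sphere and $Ah_1\ne0$. Then $\tau_n\downarrow\kappa/\|A\|^2$, at the cost of one more application of $A$ per iteration. In the remaining case we need a bound $L\ge\|A\|$ and take $\tau_n=\kappa/L^2$.

**Remark 3.4** Unlike (1.2), our scheme returns averages and lets $\lambda_n\to\infty$. We claim no rate of convergence. The reason for large proximal parameters is visible for the quasiconvex function $g=\min\{1,\|\cdot-q\|\}$. Here $\operatorname{prox}_{\lambda g}(y)=y$ whenever $\|y-q\|\geq1+\sqrt{2\lambda}$, so such a step gives no direction towards $q$.

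## 4 Exactness for nonconvex sets of minimizers

Throughout this section, $\Gamma\neq\emptyset$ and (a)–(d) hold. We first give three sufficient conditions for the limit to lie in $\Gamma$. The first is a condition at a single point.

**Proposition 4.1** *Assume (W). Let $\bar x\in\Gamma$, $(s,t)\in T$ and $r(\bar x)-\bar x=v+A^*w$, where*
$$\langle v,p-\bar x\rangle\le\frac{\kappa s}2\|p-\bar x\|^2\quad\forall p\in C,\qquad\langle w,q-A\bar x\rangle\le\frac{\tau t}2\|q-A\bar x\|^2\quad\forall q\in Q.$$
*Then $\bar x$ solves (3.2). If $\kappa<1-\alpha$, then $x_n\to\bar x$ strongly from every starting point.*

*Proof* Let $e(x)<\infty$ and $a>\kappa s$. The point $y=\bar x+v/a$ satisfies $d_C(y)=\|v\|/a$. Using it in the definition of $e_f(x)$ and letting $a\downarrow\kappa s$, we get
$$\langle v,x-\bar x\rangle\le\frac{\kappa s}2\bigl(e_f(x)+\|x-\bar x\|^2\bigr).$$
Similarly, $\langle w,Ax-A\bar x\rangle\le\frac{\tau t}2(e_g(Ax)+\|Ax-A\bar x\|^2)$. Adding these and using (a) gives (3.2). Now apply Theorem 3.1(ii). □

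The next result is a substitute for Theorem 4.4 of [5]. It concerns minimizers rather than general critical points, and its smallness condition is on $r$ rather than on the starting point.

**Corollary 4.2** *Assume (W), $0<\kappa<1-\alpha$ and $\tau>0$. Let $\bar x\in\Gamma$, and let $C$ and $Q$ be prox-regular at $\bar x$ and $A\bar x$, respectively. Suppose that $d_\Gamma(x)\le M(d_C(x)+d_Q(Ax))$ near $\bar x$ for some $M>0$. Then there is $\rho>0$ such that, for every $\alpha$-contraction $r$ with $\|r(\bar x)-\bar x\|\le\rho$ and every starting point, $\{x_n\}$ converges strongly to the unique solution of (1.4).*

*Proof* Let $x\notin C$ be close to $\bar x$, and take $y=p+R\nu$ as in the comment after Lemma 2.2. Then
$$e_f(x)\ge R^2-(R-d_C(x))^2\ge R\,d_C(x).$$
The same argument applies to $g$. Hence there is $c>0$, independent of $r$, such that $e\ge2c\,d_\Gamma$ on a neighborhood $V$ of $\bar x$.

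Let $x^*$ be the limit given by Theorem 3.1(ii). Taking $x=\bar x$ in (3.2) gives $m\|x^*-\bar x\|^2\le\rho\|x^*-\bar x\|$. Therefore
$$d:=d_\Gamma(x^*)\le\|x^*-\bar x\|\le\rho/m,\qquad\|(I-r)x^*\|\le\rho+2\rho/m.$$
For small $\rho$ we have $x^*\in V$. In (3.2), let $x$ run through points of $\Gamma$ with $\|x-x^*\|\to d$. This gives
$$cd\le\tfrac12e(x^*)\le\|(I-r)x^*\|\,d+\tfrac\kappa2d^2\le(1+3/m)\rho\,d.$$
If also $(1+3/m)\rho<c$, then $d=0$, and so $x^*\in\Gamma$. □

For a constant map $r\equiv u$, every solution of (3.2) minimizes
$$J(x):=\|x-u\|^2+e(x).$$
When $\kappa=1$, the solutions of (3.2) are exactly the minimizers of $J$, and (1.4) says that $x^*$ is a nearest point of $\Gamma$ to $u$. The convexifying effect of integration then gives a result with no smallness or regularity assumption.

**Corollary 4.3** *Let $H_1=L^2([0,1];\mathbb R^k)$ and $f=\delta_C$, where $C=\{x:x(t)\in U\text{ a.e.}\}$ and $U\subset\mathbb R^k$ is any nonempty compact set. Let $A$ have finite rank, and let $g$ be l.s.c. and quasiconvex. Take $r\equiv u$, $\alpha=0$, $\kappa=1$ and $\tau_n=0$. If $u$ has exactly one nearest point $\bar x$ in $\Gamma$, then $x_n\to\bar x$ strongly from every starting point. This holds for all $u$ in a dense $G_\delta$ subset of $H_1$.*

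*Proof* By Theorem 3.1(iii) and Lemma 2.4, it suffices to show that $J(x)\le\|\bar x-u\|^2$ forces $x=\bar x$. Such an $x$ satisfies $Ax\in Q$ and $e(x)=e_f(x)<\infty$. Fix $h\in H_1$, and let $Bp=(Ap,\langle u,p\rangle,\langle h,p\rangle)$. This map has finite rank. We claim that some $p\in C$ satisfies

$$Bp=Bx,\qquad\|p\|^2\le\|x\|^2+e_f(x). \tag{4.1}$$

Suppose not. By Lemma 2.3 and strict separation, there are a vector $b$ and numbers $c\ge0$ and $\epsilon>0$ such that
$$\langle b,Bp\rangle+c\|p\|^2\ge\langle b,Bx\rangle+c\bigl(\|x\|^2+e_f(x)\bigr)+\epsilon\quad\forall p\in C.$$
Since $C$ is bounded, we may increase $c$ slightly after halving $\epsilon$, and so assume $c>0$. With $y=-B^*b/(2c)$, the inequality gives $d_C(y)^2\ge\|x-y\|^2+e_f(x)+\epsilon/c$. This contradicts the definition of $e_f$.

A point $p\in C$ satisfying (4.1) lies in $\Gamma$, and $\|p-u\|^2\le J(x)\le\|\bar x-u\|^2$. Hence $p=\bar x$, and $\langle h,x\rangle=\langle h,\bar x\rangle$. As $h$ was arbitrary, $x=\bar x$. □

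We now turn to the converse. Let $\kappa,\tau>0$ and $L=\sqrt{\kappa/\tau}\ge\|A\|$. For quasiconvex $g$, the function $e$ does not depend on $\tau$, so the discussion also covers the choice $\tau=0$. Given a Hilbert space $E$, define the *enlarged problem* on $H_1\oplus E$ and $H_2\oplus E$ by

$$\tilde f(x,\zeta)=f(x)+\delta_{\{0\}}(\zeta),\qquad\tilde g(y,\zeta)=g(y)+\delta_{\{0\}}(\zeta),$$
$$\tilde A(x,\zeta)=(Ax,L\zeta),\qquad\tilde r(x,\zeta)=(r(x),0).$$

Its solution set is $\Gamma\times\{0\}$, and its function $e$ is $e(x)+\delta_{\{0\}}(\zeta)$. The added directions therefore change neither the problem nor its relaxation.

By a *method* we mean a deterministic rule that knows $\tilde A$ and $\tilde r$, makes at most countably many queries about the two functions, and outputs a sequence. A query names a function, a point, a parameter $\lambda>0$ and a tolerance $\eta$. A correct reply gives an $\eta$-proximal point, the infimum in the proximal problem, and the function values at the query point and the returned point. A method is *sound* if, for all consistent proper l.s.c. data and all correct replies, any strong limit of its output that solves the split problem also solves (1.4). Theorem 3.1(i) shows that (3.1) is sound.

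**Theorem 4.4** *Let $\kappa,\tau>0$. Run a method on the enlarged problem, and suppose that the $E$-components of its query points do not span a dense subspace of $E$. This is automatic if $E$ is nonseparable.*

(i) *Let $\bar x\in\Gamma$ fail to solve (3.2). Then $\tilde f$ and $\tilde g$ can each be changed at no more than one point so that they remain proper and l.s.c., all replies remain correct, and $(\bar x,0)$ solves the new split problem but violates its inequality (1.4).*

(ii) *If the method is sound and converges strongly to a solution $(\bar x,0)$, then $\bar x$ solves (3.2). If also $\kappa<1-\alpha$, then (3.1) converges strongly to the same solution.*

*Proof* (i) There is $x'\in H_1$ with

$$\langle(I-r)\bar x,x'-\bar x\rangle+\frac\kappa2\|x'-\bar x\|^2+\frac12e(x')<0. \tag{4.2}$$

If $e(x')=0$, then $x'\in\Gamma$ and no change is needed. Otherwise, choose $\zeta\in E$ orthogonal to the $E$-components of all query points, with $\|\zeta\|^2=e(x')/\kappa$. Then
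$$\|\zeta\|^2\ge e_f(x'),\qquad\|L\zeta\|^2=e(x')/\tau\ge e_g(Ax').$$
Change the value of $\tilde f$ at $(x',\zeta)$ from $+\infty$ to $\min f$, and that of $\tilde g$ at $(Ax',L\zeta)$ from $+\infty$ to $\min g$. Both functions remain proper and l.s.c., with the same minimum values.

Consider a query to $\tilde f$ at $(y,y_E)$ with parameter $\lambda$. Before the change, Lemma 2.1(iii) gives

$$\begin{aligned}\inf\bigl\{2\lambda(\tilde f-\min f)+\|\cdot-(y,y_E)\|^2\bigr\}&\le d_f(y)^2+\|y_E\|^2\\&\le\|x'-y\|^2+e_f(x')+\|y_E\|^2\\&\le\|(x',\zeta)-(y,y_E)\|^2.\end{aligned}$$

So the new point does not lower the infimum. It also differs from both the query point and the returned point. The reply therefore remains correct, and the same argument applies to $\tilde g$.

Both $(\bar x,0)$ and $(x',\zeta)$ solve the new split problem. Since $\kappa\|\zeta\|^2=e(x')$, inequality (4.2) says exactly that (1.4) for $(\bar x,0)$ fails at $(x',\zeta)$.

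(ii) If $\bar x$ did not solve (3.2), the method would produce the same output on the problem constructed in (i), contradicting soundness. The last assertion follows from Theorem 3.1(ii). □

**Remark 4.5** For the usual splitting methods, $E=\mathbb R$ is enough. These methods start with zero $E$-components and use only linear combinations, $\tilde A$, $\tilde A^*$, $\tilde r$ and proximal steps, so their $E$-components stay zero.

For $r\equiv u$ and $\kappa=1$, soundness means that the method never converges to a solution other than a nearest one. In the setting of Theorem 4.4, such a method can find $\bar x$ only if $\bar x$ minimizes $J$. Scheme (3.1) finds $\bar x$ whenever it is the only minimizer. We leave open the case in which $J$ has several minimizers.

## 5 Examples

The following two examples can be computed in closed form. In both, $f=\delta_C$, $g=\delta_Q$ and $\tau_n=0$.

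**Example 5.1** Let $H_1=\mathbb R^{N\times N}$, and let $C$ be the set of matrices with entries in $\{0,1\}$. Let $A$ list the row and column sums, and let $Q=\{(1,\dots,1)\}$. Then $\Gamma$ is the set of permutation matrices, and a proximal step for $f$ rounds each entry. One finds $e_f(x)=\sum x_{ij}(1-x_{ij})$ on the unit cube, and $e_f=+\infty$ elsewhere.

For $r\equiv u$ and $\kappa=1$, the function $J$ is finite exactly on the doubly stochastic matrices, where
$$J(x)=N-2\langle u,x\rangle+\|u\|^2.$$
The extreme points of that polytope are the permutation matrices, by Birkhoff's theorem. Theorem 3.1(iii) therefore shows that (3.1) converges from every starting point to the permutation matrix nearest to $u$, whenever that matrix is unique. In contrast, replacing $C$ by its convex hull and applying Theorem 1.1 returns $u$ itself for every doubly stochastic $u$.

**Example 5.2** Let $H_1=H_2=\mathbb R$, $A=I$, $C=\{-1,2\}$, $Q=[1,2]$, $r\equiv0$ and $0<\kappa<1$. Then $\Gamma=\{2\}$, and $J$ is finite exactly on $[1,2]$, where
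$$J(x)=x^2+\kappa(x+1)(2-x).$$
This function is increasing on $[1,2]$, so $x_n\to1\notin\Gamma$. Thus the limit can be infeasible. By Theorem 4.4, no sound method converges strongly to the solution of the enlarged version of this problem when $E$ is nonseparable.
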